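\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bd}{\boldsymbol{d}}

\title{A Two-Lineage Proof of Consistency for Bayesian Triplet Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Under the multispecies coalescent, the genealogy of a site need not match the
species tree. Richards and Kubatko proved that their Bayesian estimate of a
rooted three-taxon species tree is nevertheless consistent, whatever the prior
on the speciation times. We give a short, self-contained proof that follows only
two lineages at a time. It needs no list of gene tree histories and no formula
for a three- or four-taxon site pattern probability, and it evaluates no
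integral. The same argument covers priors chosen from the data and sequences
generated by a general time-reversible model.

\section{Introduction}
The smallest problem in rooted species tree inference is to decide which two of
three species are most closely related. We call the species $a,b,c$, sample one
sequence from each, and measure time backward from the present in coalescent
units.

\begin{definition}
For $x\in\{a,b,c\}$, let $S_x$ be the rooted topology with outgroup $x$, so that
$S_a=(a,(b,c))$. A \textit{species tree} is a pair $(S_x,\bt)$ with
$\bt=(\tau_1,\tau_2)$ and $0<\tau_1<\tau_2$. The two species other than $x$ join
into one population at time $\tau_1$, and $x$ joins them at time $\tau_2$.
\end{definition}

\begin{definition}
Under the \textit{multispecies coalescent}, one lineage starts in each species,
and each pair of lineages in a common population merges at rate $1$
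\cite{kingman}. The resulting random tree is the \textit{gene tree}.
\end{definition}

Richards and Kubatko \cite{RK} introduced Lily-T, a method that assigns posterior
probabilities to $S_a,S_b,S_c$ from the site patterns in an alignment. Their
Theorem 3.1 says that the maximum a posteriori topology is consistent. The heart
of the matter is an inequality: under $S_a$, the pattern in which only $a$
differs is more probable than the pattern in which only $b$ differs.

There are two established approaches to this inequality. The first is to compute
both sides. This is done in \cite{RK}, by marginalizing the four-taxon
probabilities that Chifman and Kubatko \cite{CK} obtained by integrating over all
coalescent histories. The second, and the simplest we know of, is due to Zhu and
Yang \cite{ZY}. They divide the gene trees into four classes. The three classes
with no merger before $\tau_2$ together contribute equally to the competing
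patterns, and the pattern probabilities on a fixed three-leaf tree show that the
fourth class favors the correct one. Kubatko, Linz and Wicke
\cite[Theorem 4.5]{KLW} have recently used a classification of this kind for a
model of lateral gene transfer. One might also hope to bypass the inequality
with Steel's general consistency theorem \cite{steel}. However, that theorem
requires a continuous, everywhere positive prior density, and it concerns a
different likelihood from that of Lily-T.

Our approach is to add the probability that all three taxa agree to both sides
of the inequality. It then says only that $b$ and $c$ agree more often than $a$
and $c$ do. Each side now involves just two lineages, so the topology of the gene
tree never comes up. The two coalescence times are shifts of the same
distribution, and the inequality follows.

The pairwise comparison, and its derivation from a shifted exponential time, are
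due to Dasarathy, Nowak and Roch \cite[Theorem 1]{DNR}, who used it to analyze a
distance method. Related comparisons appear in \cite{steel,ALR}. We reprove what
we need. The agreement of likelihood, distance and counting methods on three
clocklike taxa is also a familiar theme \cite{yang,ZY}, and our final use of a
likelihood ratio and the law of large numbers follows \cite{RK}. Our contribution
is to reduce the Bayesian theorem to the pairwise comparison, which removes both
the three-leaf calculation and the classification of gene trees. The next
section states the theorem, and section \ref{mainproof} contains its entire
proof.

\section{Method}
Lily-T counts site patterns, averages the pattern probabilities over a prior on
$\bt$, and applies Bayes's Theorem. We recall these steps from \cite{RK}.

\subsection{Data structure}
We use the usual Poisson description of the Jukes--Cantor (JC69) model \cite{JC}
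with a molecular clock. The root of the gene tree receives a uniformly random
nucleotide, and marks fall on all branches at a common rate $\mu>0$. At each
mark, the nucleotide is replaced by an independent uniform draw from all four
nucleotides. (In the formulas of \cite{RK}, $\mu=4\theta/3$.) The data are $J$
\textit{coalescent-independent sites} (CIS): the sites are independent, and each
has its own gene tree.

Reading the taxa in the order $a,b,c$, each site shows one of the five patterns
\[
XXX,\qquad YXX,\qquad XYX,\qquad XXY,\qquad XYZ,
\]
where different letters denote different nucleotides. We say that the middle
three patterns \textit{single out} $a$, $b$ and $c$, respectively. The five
pattern counts are written $\bd=(d_{XXX},d_a,d_b,d_c,d_{XYZ})$.

\subsection{Definition of $P(S|\bd)$ for 3-taxon trees}
Let $\delta_k(S,\bt)$ be the probability of pattern $k$ under the species tree
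$(S,\bt)$. As in \cite{RK}, each topology has prior probability $1/3$, and one
prior distribution $\Pi$ on $\bt$ is used for all three. The likelihood and
posterior are
\begin{equation}
L(S|\bd)=\prod_k\left(\int\delta_k(S,\bt)\,d\Pi(\bt)\right)^{d_k},
\qquad
P(S|\bd)=\frac{L(S|\bd)}{\sum_x L(S_x|\bd)}.
\label{lik}
\end{equation}
(In \cite{RK}, $\delta_k$ is the probability of one particular nucleotide triple
with pattern $k$. This changes the three likelihoods by a common factor.) Let
$\hat S$ maximize $P(S|\bd)$, with ties broken arbitrarily.

\begin{theorem}[Richards and Kubatko]
\label{main}
Let CIS data be generated on a three-taxon species tree $(S^0,\bt^0)$ by the
multispecies coalescent and the JC69 model with a molecular clock. Let $\Pi$ be
any prior with $\Pi(0<\tau_1<\tau_2)=1$. Then $P(\hat S=S^0)\to1$ as
$J\to\infty$.
\end{theorem}

The prior need not have a density, and its support need not contain $\bt^0$. The
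proof shows in fact that $P(S^0|\bd)\to1$ almost surely, and it applies equally
to any fixed positive prior weights on the three topologies.

\section{Results on robustness}
In practice, Lily-T estimates a parameter of $\Pi$ from the alignment and uses a
preset value of $\theta$. The simulations in \cite{RK} also draw sequences from
a richer substitution model than JC69. Our proof accommodates all of this, as
well as the ordinary Bayesian marginal likelihood
\[
L^*(S|\bd)=\int\prod_k\delta_k(S,\bt)^{d_k}\,d\Pi(\bt),
\]
in which the sites share a single draw of $\bt$. The following statement is not
needed for Theorem \ref{main}.

\begin{corollary}
\label{robust}
Let $\hat S$ maximize either $L$ or $L^*$, computed under JC69 with any rate
$\mu>0$ and any prior on $\{0<\tau_1<\tau_2\}$. The rate and the prior may
depend on the data.
\begin{enumerate}
\item[(i)] The maximizing topologies are exactly the $S_x$ for which $d_x$ is
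largest.
\item[(ii)] Let CIS data be generated on $(S^0,\bt^0)$ by the multispecies
coalescent and a stationary, irreducible, time-reversible substitution model.
Let each site have rate matrix $RQ$, where $Q$ is fixed and the multipliers
$R\ge0$ are iid, independent of the gene trees, with $P(R>0)>0$. Then, almost
surely, $\hat S=S^0$ for all sufficiently large $J$.
\end{enumerate}
\end{corollary}

\section{Conclusions and further work}
The consistency of the Lily-T triplet estimate rests on one property of the
model: two species agree at a site less often when they diverged earlier.
Explicit pattern probabilities are needed to compute the posterior weights, but
not to determine their order.

The argument relies on the molecular clock. It also relies on the fact that, for
three taxa, a change of topology exchanges just two pattern probabilities. With
four taxa several probabilities move at once, and we do not address the
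consistency of the quartet method Lily-Q, which was left open in \cite{RK}.

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}
\label{mainproof}

\begin{proof}
\textit{Two taxa.} Consider two species whose populations join at time $s$.
Their lineages cannot merge before $s$, and from then on they merge at rate $1$.
A merger of either one with the third lineage does not change this rate. Their
coalescence time is therefore distributed as $s+W$, where $W\sim Exp(1)$.

Given that this time is $t$, the path between the two leaves has length $2t$. If
the path has no mark, the two nucleotides are equal. Otherwise they are
independent and uniform. So the two taxa agree with probability
\begin{equation}
m(s)=E\,h(s+W),\qquad\text{where } h(t)=\tfrac14+\tfrac34e^{-2\mu t}.
\label{pair}
\end{equation}
Since $h$ is strictly decreasing, so is $m$.

\medskip
\noindent\textit{Three taxa.} Fix $\bt$, and let $u$ and $v$ be the
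probabilities of $XXX$ and $XYZ$. They are the same for all three topologies,
because relabeling the taxa preserves these two patterns. Two given taxa agree
exactly when the pattern is $XXX$ or singles out the third taxon. Hence, under
$S_x$, the outgroup $x$ is singled out with probability $p$, and each other taxon
with probability $q$, where
\begin{equation}
p=m(\tau_1)-u\;>\;m(\tau_2)-u=q.
\label{key}
\end{equation}
Also $u,v,q>0$: with positive probability all three pendant branches are marked,
and the three nucleotides are then independent and uniform.

Write a bar for the average over $\Pi$. Then $\bar u,\bar v>0$ and
$\bar p>\bar q>0$, and equation \eqref{lik} becomes
\begin{equation}
L(S_x|\bd)=\bar u^{\,d_{XXX}}\;\bar v^{\,d_{XYZ}}\;\bar q^{\,d_a+d_b+d_c}\;
(\bar p/\bar q)^{d_x}.
\label{factor}
\end{equation}
Only the last factor depends on $x$.

\medskip
\noindent\textit{Many sites.} Let $S^0=S_x$ and $y\ne x$. By the strong law of
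large numbers and \eqref{key}, almost surely
$(d_x-d_y)/J\to p(\bt^0)-q(\bt^0)>0$. Therefore
\[
\frac{L(S_x|\bd)}{L(S_y|\bd)}=(\bar p/\bar q)^{d_x-d_y}\longrightarrow\infty
\quad\text{almost surely.}
\]
This holds for both $y\neq x$, so $P(S^0|\bd)\to1$ almost surely, and hence
$P(\hat S=S^0)\to1$.
\end{proof}

\subsection{Proof of Corollary \ref{robust}}

\begin{proof}
(i) Fix the data, and with them the rate and the prior. For $L$, the claim
follows from \eqref{factor} and $\bar p>\bar q$. The integrand of
$L^*(S_x|\bd)$ is the right side of \eqref{factor} without the bars, and it lies
in $(0,1]$. If $d_x=d_y$, the integrands for $S_x$ and $S_y$ are equal. If
$d_x>d_y$, the first is strictly larger at every $\bt$ by \eqref{key}, and so
its integral is strictly larger.

(ii) We use the standard spectral argument for reversible chains, as in
\cite{steel,ALR}. Let $\pi$ be the stationary distribution of $Q$. The matrix
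$\mathrm{diag}(\pi)^{1/2}\,Q\,\mathrm{diag}(\pi)^{-1/2}$ is symmetric, with
orthonormal eigenvectors $\phi_1,\dots,\phi_4$ and eigenvalues
$0=\lambda_1>\lambda_2\ge\lambda_3\ge\lambda_4$. Given $R$, two leaves with
coalescence time $t$ agree with probability
\[
\sum_{i,j}\pi_i\,\big[(e^{RtQ})_{ij}\big]^2
=\sum_j\pi_j\,(e^{2RtQ})_{jj}
=\sum_{k=1}^4\Big(\sum_j\pi_j\,\phi_k(j)^2\Big)e^{2\lambda_kRt},
\]
where the first equality uses reversibility. All four coefficients are positive
and $P(R>0)>0$, so the average over $R$ is strictly decreasing in $t$. With this
average in place of $h$ in \eqref{pair}, the derivation of \eqref{key} applies
to the distribution generating the data. Thus the true outgroup is strictly the
most likely taxon to be singled out. By the strong law, its count almost surely
exceeds the other two for all large $J$, and (i) completes the proof.
\end{proof}

\end{document}
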